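\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{\bf Masking of Global Factors by Local Factors:\\ Minimax Rates for Short Panels of Weak Matrix Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multilevel matrix factor model separates a global matrix factor from group-specific local ones. Its original theory requires long series and treats the local factors as noise when estimating the global part. We study how far groups can replace dates. The number of dates is fixed, every group is weak, and the local factors may be nonstationary. The noise is Gaussian, and its covariance, the factor strengths and the local dimensions are known. For heterogeneous groups we find the minimax rates for the global factor space ($j=1$) and for a global matrix factor with at least two rows and columns ($j=2$), except in one case involving centered scalar local factors. For $M$ identical groups the rate is
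\[
\min\Big\{1,\ \sqrt{\alpha^j/M}+\min\big\{s^\gamma,\sqrt{\alpha^j\beta^{r}/M}\big\}\Big\}.
\]
Here $\alpha\ge1$ and $\beta$ are the global and local noise-to-signal ratios, $s$ is the ratio of local to global strength, and $r$ is the shorter side of the local factor matrix. We have $\gamma=2$ for centered local factors and $\gamma=1$ otherwise. Thus strong local factors do not affect the rate, whereas weak ones can hold the error of every estimator on a long plateau.
\end{abstract}

\noindent{\it Keywords:} Matrix-variate time series; Multilevel factor model; Minimax lower bound; Moment matching; Weak factors

\section{Introduction}

Matrix-valued time series are often collected in groups, such as firm-by-indicator panels from several industries. The matrix factor model of \citet{wang} reduces the dimension of one such series, and multilevel models for vector data \citep{choi} distinguish common movements from group-specific ones. \citet{zhang} combined the two structures and estimated the global loadings and their dimensions from covariances between groups. \citet{cen} extended this approach to tensors. \citet{liu} added main effects and aligned the groupwise estimates into a single global matrix factor.

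These papers give upper bounds for long series. \citet{zhang} keep the number $M$ of groups bounded and require $T\gg N^{2\delta_1}p^{2\delta_2}$ dates, where the groups have size of order $N\times p$ and $\delta_1,\delta_2$ measure the weakness of the global loadings. In that regime the local component can be handled as noise, and their global rate does not involve its strength. Since every group observes the same global factor, a natural way to relax the requirement on $T$ is to use more groups. One might expect independent local factors to average out as groups are added.

In this paper we show that $T$ can be held fixed, and we determine the price in groups. We work with Gaussian noise of known covariance, known strengths and local dimensions, and possibly nonstationary local factors. Let $\lambda$ and $\mu$ be the sizes of the global and local signals in a group, put $\alpha=Np/\lambda^4\ge1$ and $\beta=Np/\mu^4$, and let the local factor be $r_1\times r_2$. For identical groups with $\lambda\le\mu$, the number $k_1k_2$ of global series and the shape $(k_1,k_2)$ can be determined consistently if and only if, respectively,
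\[
M\gg\alpha(1+\beta)^{\min(r_1,r_2)}\qquad\text{and}\qquad M\gg\alpha^2(1+\beta)^{\min(r_1,r_2)}.
\]
So the local factors need not average out. More generally, we find minimax estimation rates for all local strengths and for groups that differ in size, strength and local dimensions. These rates also show what the uncorrelatedness assumption of \citet{zhang} contributes: it lowers an error plateau from $\mu/\lambda$ to $(\mu/\lambda)^2$. The estimation lower bound excludes centered $1\times1$ local factors when $k_1,k_2\ge2$, and we prove that it can fail there.

The closest lower bounds concern the joint and individual variation model of \citet{lock}, which has no row and column structure within a group. In our notation, the bound of \citet{yang} is $\sqrt{\alpha/M}$ for fixed $T$ and well-separated individual components. \citet{li} sharpened the upper bounds, and \citet{song} found the minimax rate for two groups with comparable ranks. Our work differs in three respects. Firstly, the upper bounds in these papers assume that each group reveals its own signal space, while our groups need not. Secondly, our lower bound contains a plateau and a term whose exponent grows with the local dimensions. Thirdly, we recover the arrangement of the global series into a matrix, which is harder than recovering their span.

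The link between low signal strength and invariant moments comes from orbit recovery \citep{bnr,bandeira}. Lower bounds by moment matching are also well established \citep{lepski,wu}. The main new step is Lemma \ref{mask}. It constructs admissible local factors that absorb a change in the global factor, in all invariant moments below the degree used by our estimator.

Section 2 describes the model, Section 3 the estimators, and Section 4 the theorems. Section 5 specializes them to identical groups, and Section 6 concludes. Proofs are in the Appendix. We write $\|A\|_F$, $\|A\|_2$ and $\sigma_i(A)$ for the Frobenius norm, spectral norm and $i$th singular value, and $e_\ell(A)$ for the sum of the squares of the $\ell\times\ell$ minors. For a tuple of matrices $S=(S_1,\dots,S_T)$, a vector $w\in\R^T$ and a matrix $W=(w^{(1)},w^{(2)})\in\R^{T\times2}$, put
\[
\|S\|^2=\sum_t\|S_t\|_F^2,\qquad S(w)=\sum_tw_tS_t,\qquad S[W]=\big(S(w^{(1)}),\,S(w^{(2)})\big).
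\]
The last expression places two matrices side by side. Matrices multiply tuples date by date.

\section{The multilevel matrix factor model in short panels}

We observe $N_m\times p_m$ matrices
\begin{equation}\label{model}
X_{mt}=\lambda_m\bR_mG_t\bC_m'+\mu_m\bG_mF_{mt}\bL_m'+E_{mt},\qquad m=1,\dots,M,\quad t=1,\dots,T.
\end{equation}
The global factor $G_t$ is $k_1\times k_2$ and the local factor $F_{mt}$ is $r_{m1}\times r_{m2}$. This is the model of \citet{zhang}, with the strengths $\lambda_m,\mu_m>0$ taken out of the loadings. Their parametrization corresponds to $\lambda_m^2=N^{1-\delta_1}p^{1-\delta_2}$ and $\mu_m^2=N^{1-\delta_3}p^{1-\delta_4}$.

Because $T$ is fixed, we condition on the path $G=(G_t)$ and regard it as the parameter of interest. The loadings and the laws of the local paths $F_m=(F_{mt})$ are nuisance parameters. Let $K=k_1k_2$, let $\mathbf G$ be the $K\times T$ matrix with columns $\mathrm{vec}(G_t)$, and let $\Pi_G$ project $\R^T$ onto its row space, the \emph{global factor space}. For a tuple $H$ of the same shape as $G$, the two losses are
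\[
d_1(H,G)=\|\Pi_H-\Pi_G\|_2,\qquad d_2(H,G)=\min\Big\{1,\ \inf_{A,B}\|AHB'-G\|\Big\},
\]
where $A$ and $B$ are square. The second loss allows the changes of row and column basis that the loadings can absorb.

Define
\[
\alpha_m=\frac{N_mp_m}{\lambda_m^4},\qquad\beta_m=\frac{N_mp_m}{\mu_m^4},\qquad s_m=\frac{\mu_m}{\lambda_m},\qquad r_m=\min(r_{m1},r_{m2}).
\]
Set $\gamma=2$ if the local factors are assumed centered, and $\gamma=1$ otherwise. For $j=1,2$, let
\begin{gather}
\rho_m(\eta)=r_m\mathbf 1\{\eta\le s_m^\gamma\},\qquad I_{mj}(\eta)=\alpha_m^{-j}(1+\beta_m)^{-\rho_m(\eta)},\notag\\
\eta_j=\max\Big\{\eta\in[0,1]:\ \eta^2\sum_{m=1}^MI_{mj}(\eta)\le1\Big\}.\label{rate}
\end{gather}
The maximum exists because $I_{mj}$ is nondecreasing and left-continuous.

\head{Interpretation:} $\eta^2I_{mj}(\eta)$ is the worst-case information in group $m$ about a change of size $\eta$ in the loss $d_j$. A change larger than $s_m^\gamma$ is too large for the local factor to imitate. A smaller change can be masked, and its information is divided by $(1+\beta_m)^{r_m}$.

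\section{Estimation Procedures}

The procedures rest on a rank identity. If the global and local loadings are linearly independent, the signal $S_m$ of group $m$ satisfies
\[
\rank S_m[W]=\rank G[W]+\rank F_m[W].
\]
When $r_{m1}\le r_{m2}$, the last term is at most $r_m$. Hence all minors of order $r_m+j$ vanish wherever $\rank G[W]<j$. For $j=1$ this set of $W$ determines the factor space. For $j=2$ it determines the matrix arrangement.

\subsection{Construction of the statistics}

Fix $j$ and write $\rho_m=\rho_m(2\eta_j)$ and $I_m=I_{mj}(2\eta_j)$. Let $\mathcal M=\{m:r_{m1}\le r_{m2}\}$. After transposing all observations if necessary, $\mathcal M$ carries at least half of $\sum_mI_m$. We adopt the orientation needed for $j=2$. The statistic for $j=1$ may be computed in either orientation, since $e_1(G[W])$ is unchanged when each $G_t$ is transposed.

Let $Z_m$ be a simulated independent copy of the noise $E_m$, and define
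\begin{equation}\label{stat}
\widehat q_j(W)=\Big(\sum_{m\in\mathcal M}I_m\Big)^{-1}\sum_{m\in\mathcal M}I_m\,
\frac{\operatorname{Re}\,e_{j+\rho_m}\big((X_m+\mathrm iZ_m)[W]\big)}{\lambda_m^{2j}\mu_m^{2\rho_m}}.
\end{equation}
Here $e_\ell$ is evaluated as a polynomial, without complex conjugation. Imaginary noise removes the noise bias, as in \citet{stefanski}. By Newton's identities, $e_\ell(Y)$ can be computed from the traces of the first $\ell$ powers of $YY'$.

\subsection{Estimation of the global factor}

Let $\bar r$ bound all latent dimensions. Give the polynomials in $W$ of degree at most $2\bar r+4$ the $L^2$ norm of the unit ball. A \emph{candidate} is a tuple $H$ meeting the requirements on $G$ in Condition 1 below. Let $\mathcal Q_j(H)$ be the cone of nonnegative polynomials in this space that vanish wherever $\rank H[W]<j$, and put
\[
J_j(H)=\min_{q\in\mathcal Q_j(H)}\|\widehat q_j-q\|.
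\]
Given $(k_1,k_2)$, let $\widehat G^{(1)}$ minimize $J_1$ and let $\widehat G^{(2)}$ minimize $J_1+J_2$ over candidates of that shape. These are continuous minimizations over a compact set whose dimension does not depend on $M$, $N_m$ or $p_m$.

\subsection{Estimation of the number of global factors}

Let $\zeta>0$ be a small constant. Define $\widehat K$ as the smallest product of dimensions of a candidate with $J_1\le\zeta$. Among candidates with this product and $J_1+J_2\le2\zeta$, choose one with the most columns, and call its shape $(\widehat k_1,\widehat k_2)$. If no candidate qualifies, the output is arbitrary.

\section{Theoretical Properties}

Fix $T\ge3$, $\bar r\ge2$ and $\kappa\ge1$. All bounds hold for every $M\ge1$. Positive constants $c,C$ depend only on $(T,\bar r,\kappa)$ and may change between occurrences.

\head{Condition 1.} All of $k_1,k_2,r_{m1},r_{m2}$ lie in $\{1,\dots,\bar r\}$, $K<T$, and $N_m,p_m\ge3\bar r$. The $K$ singular values of $\mathbf G$ lie in $[\kappa^{-1},\kappa]$.

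\head{Condition 2.} The loadings are deterministic. The singular values of $(\bR_m,\bG_m)$ and of $(\bC_m,\bL_m)$ lie in $[\kappa^{-1},\kappa]$.

\head{Condition 3.} The paths $F_1,\dots,F_M$ are independent, $\E\|F_m\|^{4\bar r+8}\le\kappa$, and $\E\,e_{r_m}(F_m(w))\ge\kappa^{-1}$ for every unit vector $w$.

\head{Condition 4.} The $E_{mt}$ are independent of each other and of the factors, and $\mathrm{vec}(E_{mt})\sim N(0,\Sigma_m)$ with $\Sigma_m$ known and $\|\Sigma_m\|_2\le\kappa$.

\head{Condition 5.} The numbers $\lambda_m,\mu_m,r_{m1},r_{m2}$ are known, and $\alpha_m\ge1$ for every $m$.

\head{Condition 6.} $\E F_{mt}=0$ for all $m$ and $t$.

\medskip
Condition 2 is the separation of loading spaces in Condition 4 of \citet{zhang}. Condition 3 covers Gaussian local paths with nonsingular covariance, such as the autoregressions in their simulations. Like their conditions, it does not require stationary local factors. The inequality $\alpha_m\ge1$ is what we mean by a weak group. It holds when $\delta_1,\delta_2\ge1/2$.

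Since we condition on $G$, Conditions 3 and 6 make the local factors uncorrelated with $G$ and with each other. Without Condition 6, their means may depend on $G$, which permits both kinds of correlation. Let $\Theta_1$ be the class defined by Conditions 1--5 and $\Theta_2$ the class defined by Conditions 1--6. The shape $(k_1,k_2)$ is given, except in Theorem \ref{T3}.

\begin{theorem}\label{T1}
For $\gamma,j\in\{1,2\}$,
\[
\sup_{\Theta_\gamma}\E\,d_j(\widehat G^{(j)},G)\le C\eta_j.
\]
\end{theorem}

Any fixed number of dates exceeding $k_1k_2$, and at least three, therefore suffices when there are enough groups. The next theorem is our main result.

\begin{theorem}\label{T2}
Let $\Sigma_m=I$, and let $\kappa$ exceed a constant $\kappa_0(T,\bar r)$. If $j=2$, assume $\min(k_1,k_2)\ge2$. If $\gamma=2$ and $\min(k_1,k_2)\ge2$, assume $r_{m1}r_{m2}\ge2$ for every $m$. Then
\[
\inf_{\widehat G}\sup_{\Theta_\gamma}\E\,d_j(\widehat G,G)\ge c\eta_j,
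\]
where the infimum is over all estimators, randomized or not.
\end{theorem}

Under these assumptions $\eta_j$ is the minimax rate, with no logarithmic gap. The restriction for $j=2$ is natural, because a single row or column is determined by its span up to a change of basis. The least favorable local laws depend on $G$ and need not be stationary. For $\gamma=2$ they are nevertheless exactly centered.

\begin{theorem}\label{T3}
Let $(k_1,k_2)$ range over all shapes allowed by Condition 1, and let $\gamma\in\{1,2\}$. For sufficiently small fixed $\zeta$, uniformly over $\Theta_\gamma$,
\[
P(\widehat K\ne K)\le C\eta_1^2,\qquad P\big((\widehat k_1,\widehat k_2)\ne(k_1,k_2)\big)\le C\eta_2^2.
\]
Conversely, if $\Sigma_m=I$ and $\kappa\ge\kappa_0$, every estimator of $K$ (for $j=1$) or of $(k_1,k_2)$ (for $j=2$) has worst-case error probability at least
\[
\tfrac14\exp\Big\{-C\sum_mI_{mj}(1)\Big\}.
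\]
For $j=2$ this holds even if the global factor space is revealed.
\end{theorem}

Theorem \ref{T3} includes scalar local factors. In Theorem \ref{T2}, their exclusion cannot simply be dropped.

\begin{theorem}\label{T4}
Suppose that all groups have the same dimensions and strengths, with $r_{m1}=r_{m2}=1$ and $\mu\le\lambda$, and that $\min(k_1,k_2)\ge2$. Then some estimator satisfies $\sup_{\Theta_2}\E\,d_1(\widehat G,G)\le C\alpha/\sqrt M$.
\end{theorem}

If $s^4=\alpha/\sqrt M\to0$, this bound has order $s^4$, whereas $\eta_1\asymp s^2$. The gain comes from an alternating fourth moment to which a centered scalar local factor contributes nothing.

\section{Identical Groups}

When dimensions and strengths do not depend on $m$, definition \eqref{rate} gives
\[
\eta_j\asymp\min\Big\{1,\ \sqrt{\alpha^j/M}+\min\big\{s^\gamma,\sqrt{\alpha^j\beta^r/M}\big\}\Big\}.
\]
The exponent is $r=\min(r_1,r_2)$, although each group has $r_1r_2$ local series. Theorem \ref{T3} with $s\ge1$ gives the two thresholds in the Introduction.

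As an example, take a $3\times2$ global factor and $2\times2$ local factors, the dimensions simulated by \citet{zhang}. Fix $T\ge7$ and let $N=p\to\infty$, $\delta_1=\delta_2=3/4$ and $\delta_3=\delta_4=\delta$. Then $\alpha=N$ and $\beta=N^{4\delta-2}$. Uniformly consistent estimation is possible exactly under the conditions below.

\begin{center}
\begin{tabular}{lcc}
\toprule
Local strength & Factor space & Matrix factor\\
\midrule
$0\le\delta\le1/2$ & $M\gg N$ & $M\gg N^2$\\
$1/2<\delta\le3/4$ & $M\gg N^{8\delta-3}$ & $M\gg N^{8\delta-2}$\\
$3/4<\delta\le1$ & $M\gg N$ & $M\gg N^2$\\
\bottomrule
\end{tabular}
\end{center}

The worst local factors are those as strong as the global one. Weaker ones still affect the rate. For $\delta=1$, the minimax error of the factor space over $\Theta_2$ stays of order $N^{-1/2}$ throughout $N^2\le M\le N^6$.

\section{Conclusion}

Groups can replace dates in the multilevel matrix factor model, but the local factors can then no longer be treated as noise. Under the conditions of Section 4, their cost is given exactly by \eqref{rate}.

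Several questions remain. Our constants depend on $T$, so the results do not give the joint rate when $T$ and $M$ both grow. They concern the global factor and its dimensions, and not the loadings. The upper bounds use the noise covariance. Finally, we have not determined the minimax rates for centered scalar local factors when $k_1,k_2\ge2$.

\section*{Appendix: Proofs}

Lemmas \ref{moment}--\ref{stable} give the upper bounds, and Lemmas \ref{hell}--\ref{group} give the lower bounds.

\begin{lemma}\label{moment}
If $\eta_j\le1/2$, there is a deterministic $q_j\in\mathcal Q_j(G)$ with $q_j(W)\ge c\,e_j(G[W])$ for $\|W\|_F=1$, such that $\epsilon_j=\|\widehat q_j-q_j\|$ satisfies $\E\epsilon_j^2\le C\eta_j^2$.
\end{lemma}

\begin{proof}
Fix a group in $\mathcal M$ and drop its index. Write its signal as $S=\lambda A+\mu L$, where $A=\bR G\bC'$ and $L=\bG F\bL'$. Fix $\|W\|_F\le1$, and put $\ell=j+\rho$, $P(S)=e_\ell(S[W])$ and $\theta=(Np)^{1/4}\ge\lambda$.

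The complex Gaussian tuple $\xi=E+\mathrm iZ$ is circular, so $\E\xi^{\otimes d}=0$ for $d\ge1$. Taylor expansion and Wick's formula give
\begin{equation}\label{wick}
\E\{P(S+\xi)\mid S\}=P(S),\qquad \E\{|P(S+\xi)|^2\mid S\}\le C\sum_{d=0}^{2\ell}\|\nabla^dP(S)\|_F^2.
\end{equation}

\emph{Variance.} By Newton's identities, $P$ is a fixed linear combination of products of traces, each product containing $2\ell$ factors $S(w)$ or $S(w)'$. Differentiating $d$ times deletes $d$ factors and cuts the traces into strings. Each resulting tensor is an outer product of the vectors $w$ of the deleted factors, the matrix products along the strings, and the uncut traces. An empty string contributes $I_N$ or $I_p$. A deleted factor has one row index and one column index, so each kind of identity occurs at most $d/2$ times. Together they contribute at most $\theta^d$ to the Frobenius norm. After expanding $S=\lambda A+\mu L$, a term with $b$ local factors therefore has norm at most $C\theta^{2\ell-b}(\mu\|F\|)^b$.

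If $\rho=r$, then $\rank L[W]\le r$, so $P(Y+\mu L)$ has degree at most $2r$ in $\mu$ for every $Y$. The same holds for its derivatives in $Y$, and the terms with $b>2r$ cancel. If $\rho=0$, then $s^\gamma<2\eta_j\le1$, so $\mu\le\theta$. In both cases,
\[
\frac{\E|P(S+\xi)|^2}{\lambda^{4j}\mu^{4\rho}}\le C\,\frac{\theta^{4j}\max(\theta,\mu)^{4\rho}}{\lambda^{4j}\mu^{4\rho}}\le\frac C{I_m}.
\]
By independence and \eqref{rate}, $\operatorname{Var}\widehat q_j(W)\le C/\sum_{m\in\mathcal M}I_m\le C\eta_j^2$.

\emph{Mean.} If $\rho=r$, set $q_{mj}(W)=\lambda^{-2j}\mu^{-2r}\E P(S)$. This belongs to $\mathcal Q_j(G)$ by the rank identity. By Condition 2, the singular values of $S[W]$ are comparable to those of $\mathrm{diag}(\lambda G[W],\mu F[W])$. Thus Condition 3 gives, for $\|W\|_F=1$,
\[
q_{mj}(W)\ge c\,e_j(G[W])\,\E e_r(F[W])\ge c\,e_j(G[W]).
\]
If $\rho=0$, set $q_{mj}(W)=e_j(A[W])$, which has the same two properties. The mean of the normalized summand is $\E e_j((A+sL)[W])$. It differs from $q_{mj}(W)$ by at most $Cs^\gamma\le C\eta_j$, because the term linear in $s$ has mean zero when $\gamma=2$. Let $q_j$ be the average of the $q_{mj}$ with the weights in \eqref{stat}, and integrate the squared error over $W$.
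\end{proof}

The next lemma is a quantitative form of a classical fact about maps preserving rank one \citep{marcus}.

\begin{lemma}\label{pres}
Let $\mathcal L:\R^{l_1\times l_2}\to\R^{k_1\times k_2}$ be a linear bijection with $\|\mathcal L\|,\|\mathcal L^{-1}\|\le C$. Suppose that $\sigma_2\big(\mathcal L(xy_1'),\mathcal L(xy_2')\big)\le\delta$ for all unit vectors $x,y_1,y_2$. If $\delta$ is small enough, then $l_2\le k_2$. If $l_2=k_2$, then $\mathcal L$ is within $C\delta$ of a map $Y\mapsto AYB'$.
\end{lemma}

\begin{proof}
Fix $y_1$ and let $a_x$ be a leading left singular vector of $\mathcal L(xy_1')$, a matrix of norm at least $c$. The concatenated matrix is within $\delta$ of a rank-one matrix, whose left singular vector must then be $\pm a_x+O(\delta)$. Hence, for unit $y$,
\[
\mathcal L(xy')=a_x(B_xy)'+O(\delta),\qquad\text{where }B_xy=\mathcal L(xy')'a_x.
\]
For small $\delta$ the linear map $B_x$ is injective, so $l_2\le k_2$.

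Suppose $l_2=k_2$, so that $l_1=k_1$. Write $a_i,B_i$ for the values at the $i$th coordinate vector, and let $A_0=(a_1,\dots,a_{k_1})$. For unit $z$ and $Y=\mathcal L^{-1}(zy_1')$, we have $1=\|z'\mathcal L(Y)\|\le C\|z'A_0\|+C\delta$. Thus $\|A_0^{-1}\|_2\le C$. For $x=k_1^{-1/2}(1,\dots,1)'$, linearity gives
\[
k_1^{-1/2}\sum_ia_i(B_iy)'=a_x(B_xy)'+O(\delta).
\]
Multiplying by $A_0^{-1}$ shows that $B_i=t_iB_x+O(\delta)$ for scalars $t_i$. Take $A=A_0\,\mathrm{diag}(t_i)$ and $B=B_x$.
\end{proof}

\begin{lemma}\label{stable}
Let $H$ be an $l_1\times l_2$ candidate. With $\epsilon_j$ from Lemma \ref{moment}, put $b_j=J_j(H)+\epsilon_j$.

(a) If $b_1\le c$, then $l_1l_2\ge K$, and equality implies $\|\Pi_H-\Pi_G\|_2\le Cb_1$.

(b) If $l_1l_2=K$ and $b_1+b_2\le c$, then $l_2\le k_2$, and equality implies $d_2(H,G)\le C(b_1+b_2)$.
\end{lemma}

\begin{proof}
Choose $\widetilde q\in\mathcal Q_j(H)$ with $\|q_j-\widetilde q\|\le b_j$. Let $\|W\|_F=1$ and $\rank H[W]<j$. The map $W\mapsto G[W]$ has a bounded right inverse. So there is $W_0$ with $\rank G[W_0]<j$ and $\|W-W_0\|_F\le C\sigma_j(G[W])$. Since $\widetilde q(W)=q_j(W_0)=0$ and $\widetilde q(W_0)\ge0$,
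\begin{equation}\label{zero}
c\,e_j(G[W])\le(q_j-\widetilde q)(W)-(q_j-\widetilde q)(W_0)\le Cb_j\,\sigma_j(G[W]).
\end{equation}
For $j=1$ this yields $\|\Pi_G(I-\Pi_H)\|_2\le Cb_1$, which proves (a).

For (b), define $\mathcal L$ by $\mathcal L(H(w))=G(\Pi_Hw)$. By (a), it is a bijection with bounded norm and bounded inverse. Apply \eqref{zero} with $j=2$, after normalization, to vectors $w^{(i)}$ in the range of $\Pi_H$ with $H(w^{(i)})=xy_i'$. Since $e_2\ge\sigma_1^2\sigma_2^2$ and $\sigma_1(G[W])\ge c$, Lemma \ref{pres} applies with $\delta=Cb_2$. Finally, $G_t=\mathcal L(H_t)+O(b_1)$ by (a).
\end{proof}

\head{Proof of Theorem \ref{T1}}
\begin{proof}
The losses are at most one, so assume $\eta_j\le1/2$. Since $\alpha_m\ge1$, we have $\eta_1\le\eta_2$. The true $G$ is a candidate with $J_i(G)\le\epsilon_i$ for $i\le j$. Lemma \ref{stable} gives $d_j(\widehat G^{(j)},G)\le C\sum_{i\le j}\epsilon_i$ when this sum is small, and the inequality is trivial otherwise. Apply Lemma \ref{moment}.
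\end{proof}

For the lower bounds, constants depend only on $(T,\bar r)$. Put $n=2\bar r$ and $\mathcal S=(\R^{n\times n})^T$. Smaller matrices are placed in the upper left corner and padded with zeros. A polynomial on $\mathcal S$ is \emph{invariant} if it is unchanged by $S\mapsto O_1SO_2'$ for all orthogonal $O_1,O_2$. A \emph{test form} of degree $d$ is an invariant polynomial $\varphi(S)=\langle\Psi,S^{\otimes d}\rangle$ with $\|\Psi\|_F\le1$.

Sign changes show that every monomial of an invariant polynomial has even degree in each row and each column. In particular, invariant forms of odd degree vanish. Using permutations as well, those of degree two are linear in the Gram matrix $(\tr S_tS_{t'}')_{t,t'}$. We write $\Hel^2$ for the integral of the squared difference of the square roots of two densities.

\begin{lemma}\label{hell}
Let $N,p\ge n$, and let $S^0,S^1$ be random elements of $\mathcal S$ with $\|S^u\|^2\le c_0\sqrt{Np}$, where $c_0$ is a small constant. Let $P_u$ be the law of $US^uV'+E$. Here $U$ and $V$ are uniform $N\times n$ and $p\times n$ matrices with orthonormal columns, $E$ is standard Gaussian, and all are independent. Let $\Delta_d$ be the supremum of $|\E\varphi(S^0)-\E\varphi(S^1)|$ over test forms of degree $d$. Then
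\[
\Hel^2(P_0,P_1)\le\min\Big\{1,\ C\sum_{d\ge1}\big(C/\sqrt{Np}\big)^d\Delta_d^2\Big\}.
\]
\end{lemma}

\begin{proof}
Rotating $S^u$ uniformly on both sides does not change $P_u$. After doing so, the difference $D_d$ of the $d$th moment tensors has norm $\Delta_d$. Let $f_u$ be the density of $P_u$ with respect to pure noise, under which the $L^q$ norms below are taken. For a Gaussian location mixture with random mean $Y$, the degree $d$ Hermite component of this density has squared norm $\|\E Y^{\otimes d}\|_F^2/d!$. The same formula applies to a difference of mixtures. Introducing independent copies $\widetilde U,\widetilde V$, we get
\[
\|(f_0-f_1)_d\|_2^2\le\frac{\|D_d\|_F^2}{d!}\,\E\|U'\widetilde U\|_2^d\;\E\|V'\widetilde V\|_2^d\le\big(C/\sqrt{Np}\big)^d\Delta_d^2.
\]
We used $\E\|U'\widetilde U\|_2^d\le(Cd/N)^{d/2}$, which holds because each entry is distributed as a coordinate of a uniform unit vector. Comparing $S^u$ with zero in the same way gives $\|f_u-1\|_2\le1/4$ for small $c_0$. In particular, $\Hel^2\le1$.

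Next we bound a negative moment, following the argument of \citet{paouris}. By the inequality of \citet{ehrhard}, $x\mapsto\Phi^{-1}\{P(g\le x)\}$ is concave for every convex function $g$ of a standard Gaussian vector, where $\Phi$ is the normal distribution function. The function $g=\log f_0$ is convex. Chebyshev's inequality gives $P(g\le-\log2)\le1/4$ and $P(g\le\log2)\ge3/4$. Concavity then yields $P(g\le x)\le\Phi(cx)$ for $x\le-\log2$, so $\|1/f_0\|_2\le C$.

Gaussian hypercontractivity \citep{nelson} states that $\|f\|_4^2\le\sum_d3^d\|f_d\|_2^2$ for the Hermite components $f_d$ of $f$. Combine it with
\[
\Hel^2\le\E\{(f_0-f_1)^2/f_0\}\le\|f_0-f_1\|_4^2\,\|1/f_0\|_2.\qedhere
\]
\end{proof}

Fix local dimensions $(r_1,r_2)$ and $j\in\{1,2\}$, and put $r=\min(r_1,r_2)$ and $D=2r+2j$. A tuple is \emph{local} if it equals $O_1FO_2'$ for orthogonal $O_1,O_2$ and an $r_1\times r_2$ tuple $F$.

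\begin{lemma}\label{base}
Let $F$ be uniform on the unit ball of $r_1\times r_2$ tuples. There are independent random orthogonal matrices $O=(O_1,O_2)$, independent of $F$, with the following properties. Write $L=O_1FO_2'$ and let $\pi$ be its law.

(a) The first $\bar r$ columns of $I_n$ and the first $\bar r$ columns of $O_i$ together form a matrix with smallest singular value at least $c$.

(b) Each $O_i$ has the moments of Haar measure up to degree $D$.

(c) A polynomial that vanishes almost surely at $L$ vanishes on all local tuples.

(d) There is a compactly supported, rotation-invariant finite signed measure $\nu$ that agrees with $\pi$ on all polynomials of degree less than $2r$. It is supported on rotations of $(r-1)\times(r-1)$ tuples.
\end{lemma}

\begin{proof}
Restrict Haar measure to the open set where the singular value in (a) exceeds $c$. As $c\to0$, this set has probability tending to one. The Gram matrix of a basis of polynomial functions of degree at most $D$ then converges to its nonsingular Haar value. The linear equations for (b) can therefore be solved by a polynomial density that tends uniformly to one. Fix $c$ so small that this density is positive and the set meets both components of the orthogonal group. Analyticity gives (c).

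Each monomial of an invariant polynomial of degree less than $2r$ involves at most $r-1$ rows and $r-1$ columns. If such a polynomial vanishes on all $(r-1)\times(r-1)$ tuples, it is therefore zero. By duality, integration against $\pi$ agrees on these invariants with a finite linear combination of evaluations at such tuples. Average that combination over rotations to obtain $\nu$. For a general polynomial of degree less than $2r$, both integrals equal those of its rotation average, by (b). This proves (d).
\end{proof}

Let $0<\eta\le1$. Two global paths $G^0,G^1$ of norm at most $\bar r$, possibly of different shapes, form an \emph{$(\eta,j)$-pair} if the following hold.
\begin{itemize}
\item There is a tuple $G^*$ such that each $B^u=G^*-G^u$ is supported on one entry of $G^u$ and has norm at most $\eta$.
\item If $j=2$, then $G^0$ and $G^1$ have the same Gram matrix.
\end{itemize}
Invariant polynomials of degree less than $2j$ take the same value at $G^0$ and $G^1$.

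The idea of the next lemma is to multiply two cancellations. Changing $G^0$ into $G^1$ is invisible below degree $2j$, and changing $\pi$ into $\nu$ is invisible below degree $2r$. Under $\nu$ the local factor has a spare row and column, which can carry $B^u$. Although $\nu$ is signed, its effect on moments can be reproduced by a small change in the density of $F$.

\begin{lemma}\label{mask}
Let $G^0,G^1$ be an $(\eta,j)$-pair. Let $\lambda,\mu>0$ and $\tau=\lambda/\mu$ satisfy $(\tau+\tau^\gamma)\eta\le c_1$ for a small constant $c_1$. If $\gamma=2$, assume that $r_1r_2\ge2$ or that each $G^u$ is a single row or column. Then there are a random variable $z\in[1,2]$, independent of $(O,F)$, and functions $h^u(z,O,F)$ such that:

(a) $|h^u|\le1/2$, and for fixed $(z,O)$ the function $h^u$ is orthogonal to all polynomials in $F$ of degree less than $\gamma$.

(b) For every test form $\varphi$ of degree $d$, the two numbers $\E\{(1+h^u)\varphi(\lambda zG^u+\mu L)\}$, $u=0,1$, are equal if $d<D$. Otherwise they differ by at most $C^d\eta\,\lambda^{2j}\mu^{2r}\max(\lambda,\mu)^{d-D}$.
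\end{lemma}

\begin{proof}
\emph{Step 1: a linear functional.} For a polynomial $\psi$ on $\mathcal S$, define
\[
\mathcal T^u(\psi)=\int\{\psi(Y+\tau B^u)-\psi(Y)\}\,\nu(dY)
+\mathbf 1\{\gamma=2\}\big\{\tau^2\nabla^2\psi(0)[\dot G,\dot B]-\tau\nabla\psi(0)[B^u]\big\}.
\]
To define the dotted tuples, suppose that $r_2\ge2$ or that $G^u$ is a single column. Otherwise exchange rows and columns in this definition. If $B^u$ lies in row $i$, obtain $\dot G$ and $\dot B$ by moving row $i$ of $G^u$ and $B^u$ to row $n$ and setting all other rows to zero.

This functional has three properties. First, it vanishes on polynomials of degree less than $\gamma$, because $\nu$ has total mass one.

Second, it vanishes on polynomials that vanish on all local tuples. Indeed, $Y$, $Y+\tau B^u$ and the multiples of $B^u$ are local. When $\gamma=2$, each single-entry part of $\dot G$ spans, together with $\dot B$, a linear space of local tuples.

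Third, for invariant $\varphi$ and $\psi^u(Y)=\varphi(\lambda G^u+\mu Y)$,
\begin{equation}\label{shift}
\mathcal T^u(\psi^u)=\int\varphi(\lambda G^*+\mu Y)\,\nu(dY)-\int\psi^u\,d\nu.
\end{equation}
To verify this for $\gamma=2$, let $Q$ be the skew-symmetric matrix with $Q_{ni}=1$, $Q_{in}=-1$ and other entries zero. Invariance gives $\nabla\varphi(S)[QS]=0$ for all $S$. Differentiate at $S=\lambda G^u$ in the direction $\dot B$. Since $QG^u=\dot G$ and $Q\dot B=-B^u$,
\[
\nabla^2\varphi(\lambda G^u)[\lambda\dot G,\dot B]=\nabla\varphi(\lambda G^u)[B^u].
\]
So the two derivative terms in $\mathcal T^u(\psi^u)$ cancel, and \eqref{shift} follows.

\emph{Step 2: representation by a density.} Let $\mathcal P$ consist of the polynomials whose terms have degrees between $\gamma$ and $D$. For $\psi\in\mathcal P$, let $\psi^\perp(O,F)$ be $\psi(L)$ minus its projection, for fixed $O$, onto the polynomials in $F$ of degree less than $\gamma$. If $\psi^\perp=0$, comparison of degrees gives $\psi(L)=0$ almost surely. Then $\mathcal T^u(\psi)=0$ by Lemma \ref{base}(c) and Step 1.

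Thus $\psi^\perp\mapsto\mathcal T^u(\psi)$ is a well-defined functional on a fixed finite-dimensional space of bounded functions. Let $g^u$ be its Riesz representative in that space. It has the orthogonality in (a), and
\[
\E\{g^u\psi(L)\}=\mathcal T^u(\psi)\qquad\text{whenever }\deg\psi\le D.
\]
By the formula for $\mathcal T^u$, we have $g^u=\sum_{i=1}^D\tau^ig_i^u$, where $g_i^u$ does not depend on $\tau$ and $|g_i^u|\le C\eta$. Also, $|g^u|\le C(\tau+\tau^\gamma)\eta$ when $\tau\eta\le1$.

\emph{Step 3: the cancellation.} Expand $\varphi(A+Y)=\sum_{a+b=d}\varphi_{ab}(A,Y)$ by degrees in $A$ and $Y$. Let $\psi^u_>$ be the part of $\psi^u$ of degree greater than $D$. By \eqref{shift},
\begin{equation}\label{key}
\begin{split}
\E\{(1+g^u)\psi^u(L)\}={}&\int\varphi(\lambda G^*+\mu Y)\,\nu(dY)
+\sum_{a+b=d}\lambda^a\mu^b\int\varphi_{ab}(G^u,Y)\,(\pi-\nu)(dY)\\
&+\big[\E\{g^u\psi^u_>(L)\}-\mathcal T^u(\psi^u_>)\big].
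\end{split}
\end{equation}
The first term does not depend on $u$. In the sum, terms with $b<2r$ vanish by Lemma \ref{base}(d).

If $a<2j$, the integrals of $\varphi_{ab}(A,\cdot)$ against $\pi$ and against $\nu$ are invariant polynomials of degree $a$ in $A$. For $\pi$, this follows from $\varphi_{ab}(A,L)=\varphi_{ab}(O_1'AO_2,F)$ and Lemma \ref{base}(b). Each of these integrals therefore takes the same value at $G^0$ and $G^1$.

Only terms with $a\ge2j$ and $b\ge2r$ can differ, and the bracket vanishes for $d\le D$. Hence the left side of \eqref{key} does not depend on $u$ when $d<D$. This algebraic identity holds for every $\tau>0$.

Suppose $\tau\ge1$, and take $z=1$ and $h^u=g^u$. Since $\|G^0-G^1\|\le2\eta$, the sums in \eqref{key} differ by at most $C^d\eta\lambda^{d-2r}\mu^{2r}$. For $d>D$, the bracket is at most $C^d\tau^2\eta\lambda^{d-D-1}\mu^{D+1}$. This obeys the same bound because $D-1\ge2r$. The lemma follows in this case.

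\emph{Step 4: the case $\tau<1$.} Let $z$ be uniform on $[1,2]$. For $1\le i\le D$, choose a polynomial $\omega_i$ with
\[
\E\{\omega_i(z)z^a\}=\mathbf 1\{a+i\ge2j\}\,\E z^{a+i},\qquad0\le a\le D.
\]
Take $h^u=\sum_{i=1}^D\tau^i\omega_i(z)g_i^u$. Then $|h^u|\le C\tau\eta$, and (a) holds. Put $\omega_0=g_0^u=1$ and $x^u_{ia}=\E\{g_i^u\varphi_{a,d-a}(G^u,L)\}$. The expectation in (b) equals
\[
\mu^d\sum_{i=0}^D\sum_{a=0}^d\tau^{i+a}\,\E\{\omega_i(z)z^a\}\,x^u_{ia}.
\]
A term with $i+a<2j$ vanishes if $i\ge1$, and does not depend on $u$ if $i=0$, by Step 3. Since $|x^0_{ia}-x^1_{ia}|\le C^d\eta$, the two expectations differ by at most $C^d\eta\tau^{2j}\mu^d$, as required.

If $d<D$, the coefficient of $\tau^k$ in the double sum, for $k\ge2j$, is $\E z^k\sum_{i+a=k}x^u_{ia}$. Comparing coefficients of $\tau$ in the identity of Step 3 shows that this does not depend on $u$.
\end{proof}

\begin{lemma}\label{group}
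Let $G^0,G^1$ be an $(\eta,j)$-pair, $\Sigma_m=I$ and $\kappa\ge\kappa_0$. There are two priors on the nuisance parameters of group $m$, admissible in $\Theta_\gamma$, such that the resulting laws of $X_m$ satisfy
\[
\Hel^2\le\min\{1,\ C\eta^2\alpha_m^{-j}\}.
\]
If $\eta\le s_m^\gamma$ and the assumption on dimensions in Lemma \ref{mask} holds, then $\alpha_m^{-j}$ can be replaced by $\alpha_m^{-j}(1+\beta_m)^{-r_m}$.
\end{lemma}

\begin{proof}
Let $c_2$ be a small constant. For the first bound, put the local component on the first $r_{m1}$ rows and $r_{m2}$ columns, with $F_m$ uniform on the unit ball under both hypotheses. On the block formed by the remaining rows and columns, put $c_2\lambda_mUG^uV'$ as in Lemma \ref{hell}. Everything outside this block is independent of it and has the same law for $u=0,1$. Here $\Delta_d=0$ for $d<2j$, and $\Delta_d\le\eta(Cc_2\lambda_m)^d$ otherwise. Since $\alpha_m\ge1$, the series in Lemma \ref{hell} is geometric and gives the bound.

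The second bound follows from the first if $\beta_m<1$. Otherwise apply Lemma \ref{mask} with $\lambda=c_2^2\lambda_m$ and $\mu=c_2\mu_m$. Since $\eta\le\min(1,s_m^\gamma)\le s_m$, we have $(\tau+\tau^\gamma)\eta\le2c_2$. Draw $(U,V,O,z)$, give $F_m$ the density $1+h^u(z,O,\cdot)$ with respect to the uniform law on the ball, and set
\[
X_m=U(\lambda zG^u+\mu O_1F_mO_2')V'+E_m.
\]
For each value of $(U,V,O,z)$ this is model \eqref{model} with deterministic loadings. Lemma \ref{base}(a) gives Condition 2 for large $\kappa_0$. The density lies in $[1/2,3/2]$, which gives Condition 3. Lemma \ref{mask}(a) gives Condition 6 when $\gamma=2$. Since $\alpha_m,\beta_m\ge1$, Lemmas \ref{hell} and \ref{mask}(b) yield, for small $c_2$,
\[
\Hel^2\le C\eta^2\frac{\lambda_m^{4j}\mu_m^{4r_m}}{(N_mp_m)^{j+r_m}}\sum_{i\ge0}(Cc_2^2)^i\le C\eta^2\alpha_m^{-j}\beta_m^{-r_m}.\qedhere
\]
\end{proof}

\head{Proof of Theorem \ref{T2}}
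\begin{proof}
Let $\eta=c_3\eta_j$ for a small constant $c_3$. Choose $G^0$ whose entry paths $g_{ab}\in\R^T$ are orthonormal.

For $j=1$, obtain $G^1$ by replacing $g_{11}$ with $g_{11}\cos\eta+g\sin\eta$, where $g$ is a unit vector orthogonal to all entry paths. With $G^*=G^1$ this is an $(\eta,1)$-pair, and $d_1(G^0,G^1)=\sin\eta$.

For $j=2$, obtain $G^1$ by rotating the pair $(g_{11},g_{21})$ through the angle $\eta$. Let $G^*$ change only the first of these two entries. This is an $(\eta,2)$-pair. We have $\mathbf G^1=Q\mathbf G^0$, where $Q$ is block diagonal with $k_1\times k_1$ blocks. The first block is a plane rotation and the others are identities.

Suppose that some $H$ has $d_2(H,G^u)<\epsilon$ for both $u$, with $\epsilon$ small. Then there are Kronecker products $A_u$ with $A_u\mathbf H=\mathbf G^u+O(\epsilon)$. Multiplying by $(\mathbf G^0)'$ shows that $A_0$ is invertible and $A_1A_0^{-1}=Q+O(\epsilon)$. The diagonal blocks of a Kronecker product are proportional, so $\sin\eta\le C\epsilon$.

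In both cases, no estimate is within $c\eta$ of both paths. Use the priors of Lemma \ref{group} independently across groups, taking the second construction when $\eta_j\le s_m^\gamma$. By \eqref{rate}, the two laws of the whole sample satisfy
\[
\Hel^2\le C\eta^2\sum_mI_{mj}(\eta_j)\le Cc_3^2.
\]
For small $c_3$, their total variation distance is at most $1/2$. Every estimator then has loss at least $c\eta$ with probability at least $1/4$ under one of the two priors.
\end{proof}

\head{Proof of Theorem \ref{T3}}
\begin{proof}
For the upper bounds we may assume $\eta_j\le1/2$. If $\epsilon_1\le\zeta$, the true path qualifies, and Lemma \ref{stable}(a) excludes smaller products. So $\widehat K=K$. If also $\epsilon_2\le\zeta$, Lemma \ref{stable}(b) gives the correct shape. Apply Lemma \ref{moment} and Markov's inequality.

For the lower bounds, let $g_1,g_2\in\R^T$ be orthonormal and let $G^*$ be the $1\times1$ path $g_1$. The paths $G^*$ and $(g_1,g_2)$ form a $(1,1)$-pair with different values of $K$. The $1\times2$ path $(g_1,g_2)$ and its $2\times1$ transpose form a $(1,2)$-pair with the same factor space. Each is a single row or column, so Lemma \ref{group} applies for all local dimensions. The Hellinger affinity of the two product laws is
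\[
\prod_m(1-\Hel_m^2/2)\ge\exp\Big\{-C\sum_mI_{mj}(1)\Big\}.
\]
The two error probabilities of any test sum to at least half the square of this affinity.
\end{proof}

\head{Proof of Theorem \ref{T4}}
\begin{proof}
Let $\Omega_S$ be the antisymmetrization of $\tr(S_{t_1}S_{t_2}'S_{t_3}S_{t_4}')$ in the four dates. A scalar local component is $F_{mt}$ times a fixed matrix. A term containing it twice is symmetric in two dates and cancels. A term containing it once has mean zero. Hence $\E\Omega_{S_m}=\lambda^4\Omega_{A_m}$, where $A_m=\bR_mG\bC_m'$. By \eqref{wick} and the trace bound in Lemma \ref{moment}, the tensor
\[
\widehat\Omega=\frac1{M\lambda^4}\sum_m\operatorname{Re}\,\Omega_{X_m+\mathrm iZ_m}
\]
estimates $\overline\Omega=M^{-1}\sum_m\Omega_{A_m}$ with mean squared error at most $C\alpha^2/M$.

The form $\Omega_{A_m}$ is the pullback under $w\mapsto G(w)$ of an alternating form $\Xi_m$ on $\R^{k_1\times k_2}$. Take orthonormal eigenbases of $\bR_m'\bR_m$ and $\bC_m'\bC_m$, with eigenvalues $a_i$ and $b_l$, and let $y_{il}$ be the matrix coordinates. Up to a fixed positive factor,
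\[
\Xi_m=\sum_{i<i',\ l<l'}a_ia_{i'}b_lb_{l'}\;y_{il}\wedge y_{i'l}\wedge y_{i'l'}\wedge y_{il'}.
\]
Let $\Xi_0$ be the same form with all eigenvalues equal to one. By its trace definition, it does not depend on the bases. Three corners of a rectangle determine the fourth, and $k_1,k_2\ge2$. Therefore
\[
\langle\Xi_m(Y,\cdot,\cdot,\cdot),\Xi_0(Y,\cdot,\cdot,\cdot)\rangle
=c\sum_{i,l}Y_{il}^2\,a_ib_l\sum_{i'\ne i,\ l'\ne l}a_{i'}b_{l'}\ge c\|Y\|_F^2.
\]
This inequality survives averaging over $m$. So the $T\times T^3$ unfolding of $\overline\Omega$ has the global factor space as its column space, and its $K$th singular value is at least $c$. Let $\widehat\Pi$ project onto the leading $K$ left singular vectors of the unfolding of $\widehat\Omega$. Then
\[
c\|\widehat\Pi-\Pi_G\|_2\le\|(I-\widehat\Pi)\overline\Omega\|_2\le2\|\widehat\Omega-\overline\Omega\|_2,
\]
and taking expectations completes the proof.
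\end{proof}

\end{document}
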